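# THE LEARNING CURVE OF A BAYES STRATEGY IN SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with the way the chance of success varies from trial to trial under an optimal Bayes strategy. Two machines I and II have unknown probabilities of success $\rho,\sigma$ with a known prior distribution, and the expected number of successes is to be maximized. Let $e_t$ be the a priori probability that the $t$-th trial succeeds. We call $e_1,e_2,\ldots$ the *learning curve*.

Karlin and Johnson [1] (see also [2]) showed that this curve never falls under stagewise maximization, nor under optimal play when one machine is known. For two unknown independent machines they found an example with three trials in which it drops from 66/110 to 64/110. We ask what shapes the optimal curve can take, and how late a large fall can come. We have not found this question in the literature. Monotone curves appear as a hypothesis in [3] and are established for Thompson sampling in [4]. Asymptotic work on Bayes strategies and their approximations, such as [5, 6, 7], concerns the total loss.

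The number of trials will be either a fixed $N$, as in [1], or geometrically distributed with mean $N$. The priors may depend on $N$, and the machines are independent except in §6.

In §3 we determine all limiting curves on the time scale $\log N$, for priors concentrating at a given pair $0<\sigma_0<\rho_0<1$. Apart from the obvious bounds, the only restriction is on the total area. In particular, every function with values in $[0,1]$ is approximately an initial piece of an optimal learning curve.

In §4 we show that the curve can stay near 1 for a multiple of $(\log N)^{3/2}$ trials and then collapse nearly to 0. We also show that for $t\gg(\log N)^2$ every single trial is almost as good as it would be with $\rho,\sigma$ known, uniformly in the priors. In §5 we prove the same for $t\gg(\log N)^{3/2}$ when the number of trials is geometric, so that the exponent $3/2$ is then exact. For a fixed number of trials we do not close the gap between $3/2$ and $2$. §6 shows that with dependent machines and fixed $N$ the collapse can be postponed beyond any given time $o(N)$.

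## §1. The Formulation

Write $L=\log N$ and

$$d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Limits are taken as $N\to\infty$. We use the Chernoff bound: in $k$ trials with probability of success $y$, the frequency falls at or beyond $x$ with probability at most $\exp(-k\,d(x,y))$. Here $d(x,y)\ge 2(x-y)^2$, and also $d(x,y)\ge(\sqrt{1-x}-\sqrt{1-y})^2$.

Each machine carries a tape on which its successive outcomes are written in advance. Let $F,G$ be the priors of $\rho,\sigma$, and let $F_i,G_j$ be the posteriors after $i$ and $j$ entries of the respective tapes. The mean of $F$ is $\mu(F)$. The posteriors after one success and one failure are $F^s$ and $F^f$; an impossible outcome leaves $F$ unchanged.

In the *fixed model* there are $N$ trials. Let $\Delta_n(F,G)$ be the best yield in $n$ trials beginning with I, less the best yield beginning with II. Comparing both with the plan of first trying each machine once gives Berry's recursion [8]:

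$$\Delta_n(F,G)=E\,\Delta_{n-1}^+(F_1,G)-E\,\Delta_{n-1}^-(F,G_1),\qquad \Delta_1=\mu(F)-\mu(G).\tag{1}$$

In particular $|\Delta_n|\le1$.

In the *geometric model* trial $t$ takes place with probability $\beta^{t-1}$, where $\beta=1-1/N$, and $e_t$ is conditional on its taking place. By the theorem of Gittins and Jones [9], it is optimal always to use the machine with the larger index

$$K(F)=\sup_{\tau\ge1}\frac{\int xD_\tau(x)\,dF(x)}{\int D_\tau(x)\,dF(x)},\qquad D_\tau(x)=E\Big[\sum_{i=0}^{\tau-1}\beta^i\,\Big|\,\rho=x\Big].$$

The supremum is over stopping rules. Since $1\le D_\tau\le N$, we have for every $\lambda$

$$\mu(F)\le K(F)\le\lambda+N\int(x-\lambda)^+dF.\tag{2}$$

In both models ties go to I. The proofs are unchanged if ties go to II, so we may exchange the names of the machines.

Write $F'\succeq F$ if the two distributions have densities with respect to a common measure such that $f'(x)f(y)\le f'(y)f(x)$ for $x<y$. This relation implies $\mu(F')\ge\mu(F)$ and is preserved when both are conditioned on the same outcome. Also $F^s\succeq F\succeq F^f$ and $F^s\succeq F^f$. The next lemma is essentially known [8, 10].

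**Lemma 1.** *If $F'\succeq F$, then $\Delta_n(F',G)\ge\Delta_n(F,G)$ and $K(F')\ge K(F)$. Moreover $\Delta_{n+1}(F,G)\le\Delta_n(F^s,G)$.*

**Proof:** Use induction in (1). Passing from $F$ to $F'$ does not lower either possible value of $\Delta^+_{n-1}(F_1,G)$, and it moves probability to the larger one. It does not raise the subtracted term.

Next, $K(F)>\lambda$ exactly when the stopping value $U(F)=[\mu(F)-\lambda+\beta EU(F_1)]^+$ is positive. The same induction applies to the successive approximations of $U$.

Finally, Jensen's inequality gives

$$\Delta_2(F,G)\le(\mu(F^s)-\mu(G))^+-(\mu(G)-\mu(F))^+\le\Delta_1(F^s,G).$$

The same induction extends this to all $n$. ∎

## §2. Qualitative Results about the Optimal Choice

**Lemma 2.** *For every $\lambda$,*
$$\Delta_n^+(F,G)\ge\mu(F)-\lambda-n\int(x-\lambda)^+dG.$$

**Proof:** By (1),

$$\Delta_n^-(F,G)\le E\,\Delta_{n-1}^-(F,G_1).\tag{3}$$

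Iteration and Jensen's inequality give $\Delta_n^-(F,G)\le\int(x-\mu(F))^+dG$. The lemma is clear if $n=1$ or $\mu(F)\le\lambda$. Otherwise the subtracted term of (1) is at most $\int(x-\lambda)^+dG$, and the lemma follows by induction. ∎

Call a set *live* for a distribution if its mass is at least $L^5/N$, and *dead* if its mass is at most $L^{-5}/N$. It is a familiar idea that Bayes strategies resemble upper confidence rules [5, 7]. We need a version that identifies the exactly optimal choice for arbitrary priors.

**Lemma 3.** *Let $N$ exceed an absolute constant. In the fixed model, let between $N/2$ and $N$ trials remain. If $[\lambda+4/L,1]$ is live for $F$ and $(\lambda,1]$ is dead for $G$, then I is strictly preferred.*

**Proof:** Put $\gamma=1/L$, $k=\lceil3L^3\rceil$ and $p=F([\lambda+4\gamma,1])$. A frequency in $k$ trials errs by $\gamma$ in a given direction with probability at most $N^{-6}$.

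Let $H$ be any distribution giving mass at least $p/2$ to $[\lambda+4\gamma,1]$. Try a machine with prior $H$ for $k$ trials, and keep it to the end if the frequency is at least $\lambda+3\gamma$. Otherwise change to a known machine with probability $\lambda+2\gamma$. In $n\ge N/4$ trials, the gain over using only the known machine is at least

$$-k+(n-k)(\gamma p-2N^{-6})>0,$$

because $\gamma p\ge L^4/N$. With $N\beta^k$ in place of $n-k$, the computation gives $K(F)>\lambda+2\gamma$. Since (2) gives $K(G)\le\lambda+L^{-5}$, this settles the geometric model.

In the fixed model, (3) shows that a known machine which is strictly preferred is used throughout. Hence $H$ is an optimal choice against the known machine above. By Lemma 1, $\Delta_n(H,G')\ge0$ whenever $G'$ is carried by $[0,\lambda+2\gamma]$. Conditioning an arbitrary $G'$ on this interval, we obtain

$$\Delta_n^-(H,G')\le2N\,G'((\lambda+2\gamma,1]),\qquad N/4\le n\le N.$$

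Apply this to $G'=G_k$ when the frequency on II is below $\lambda+\gamma$, and use $\Delta^-\le1$ otherwise. By (3), for $N/3\le n\le N$,

$$E\,\Delta^-_{n-1}(H,G_1)\le E\,\Delta^-_{n-k}(H,G_k)\le 2N^{-5}+L^{-5}N^{-1}+N^{-6}\le\frac1N.\tag{4}$$

Let $B$ be the event that $F_i([\lambda+4\gamma,1])\ge p/2$ for all $i\le k$. Conditioning at the first violation shows that $P(\rho\ge\lambda+4\gamma,\ B^c)\le p/2$. Let $B'$ be the part of $B$ on which the frequency in $k$ trials of I is at least $\lambda+3\gamma$. Apply (1) and (4) $k$ times, and then Lemma 2. This gives

$$\Delta_n(F,G)\ge E[\Delta^+_{n-k}(F_k,G);B']-\frac kN\ge E[\rho-\lambda-\gamma;B']-\frac kN\ge\gamma p-\frac kN>0.\qquad∎$$

**Lemma 4.** *Fix $0<x<y<1$ and $c>1/d(x,y)$, and let $J=\lceil cL\rceil$. In either model, uniformly over independent priors,*

$$P(\sigma\le x,\ \rho\ge y,\ \text{II is used more than }J\text{ times})\to0.$$

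**Proof:** Choose $x<x'<\lambda<y$ with $c\,d(x',\lambda)>1$. We discard three events.

The first is that $\rho\ge y$ although $[y,1]$ fails to be live for some $F_i$. Conditioning at the first such $i$ bounds its probability by $L^5/N$. The second is that $\sigma\le x$ although the frequency in $J$ entries of tape II exceeds $x'$. Its probability tends to 0. The third is that this frequency is at most $x'$ although $(\lambda,1]$ is not dead for $G_J$. By Markov's inequality its probability is at most $NL^5\exp(-J\,d(x',\lambda))\to0$.

Suppose $\sigma\le x$, $\rho\ge y$, and none of these events occurs. Lemma 3 then forbids a $(J+1)$-th use of II in the geometric model, and during the first half of the fixed model.

In the second half, I has already been used at least $N/3$ times. Since $E(\mu(F_i)-\rho)^2\le1/(4i)$, Doob's inequality shows that $\sup_{i\ge N/3}|\mu(F_i)-\rho|\to0$ in probability, uniformly in $F$. Lemma 2 therefore forbids a $(J+1)$-th use of II there as well, outside an event of vanishing probability. ∎

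## §3. The Possible Shapes of the Curve

Fix $0<\sigma_0<\rho_0<1$. Call a measurable function $\phi$ on $(0,\infty)$ *attainable* if there are independent priors, converging weakly to the point masses at $\rho_0$ and $\sigma_0$, for which

$$\int_0^T|e_{\lceil xL\rceil}-\phi(x)|\,dx\to0\qquad\text{for every }T.$$

**Theorem 1.** *In either model, $\phi$ is attainable if and only if $\sigma_0\le\phi\le\rho_0$ almost everywhere and*

$$\int_0^\infty(\rho_0-\phi(x))\,dx\le\frac{\rho_0-\sigma_0}{d(\sigma_0,\rho_0)}.\tag{5}$$

The right side is the constant of Lai and Robbins [11]. The theorem says that an exactly optimal strategy can incur any part of this loss on any schedule.

**Proof:** For such priors, uniformly in $t$,

$$e_t=\rho_0-(\rho_0-\sigma_0)P(\text{II is used at trial }t)+o(1).$$

Necessity therefore follows from Lemma 4, with $x$ near $\sigma_0$ and $y$ near $\rho_0$.

For sufficiency, let $\psi$ be a step function on $[0,T]$ with values in $(0,1)$ and $\int_0^T\psi<1/d(\sigma_0,\rho_0)$. By approximation and a diagonal argument, it is enough to make $P(\text{II at trial }\lceil xL\rceil)$ arbitrarily close to $\psi$ in mean, using priors with all but $o(1)$ of their mass arbitrarily close to $\rho_0$ and $\sigma_0$.

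Choose $b>\rho_0$ so near $\rho_0$ that $T\,d(\rho_0,b)<1$ and $d(\sigma_0,b)\int_0^T\psi<1$. Let $F^0$ be the distribution on $[\rho_0,b)$ under which

$$\theta=d(\rho_0,b)/d(\rho,b)$$

is uniform on $[1,1+\eta]$, where $\eta$ is small. For a large integer $R$ and $0\le r\le R$, put

$$v_r=\int_0^{rT/R}\psi,\qquad u_r=\frac{rT}R-v_r.$$

Take interlacing points $b_1>b_1'>b_2>\cdots>b_R>b_R'>b_{R+1}=b$, all very near $b$. Give them the masses

$$F(\{b_r\})=N^{u_rd(\rho_0,b_r)-1},\qquad G(\{b_r'\})=N^{v_rd(\sigma_0,b_r')-1},\qquad 1\le r\le R.$$

All these masses tend to 0. The rest of $F$ is proportional to $F^0$, and the rest of $G$ is placed at $\sigma_0$.

Condition on $\sigma=\sigma_0$ and on a value $\rho$ in the support of $F^0$. We use the law of large numbers and the fact that $F^0$ charges every neighborhood of $\rho$. After $uL$ trials of I and $vL$ trials of II, the posterior masses of $b_r$ and $b_r'$ are

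$$N^{u_rd(\rho_0,b_r)-u\,d(\rho,b_r)-1+o(1)}\qquad\text{and}\qquad N^{(v_r-v)d(\sigma_0,b_r')-1+o(1)}.$$

The errors tend to 0 in probability, uniformly for $u,v\le T$.

Put $\theta_r=d(\rho_0,b_r)/d(\rho,b_r)\ge1$. If the points are near enough to $b$, the numbers $\theta_ru_r$ increase with $r$. Lemma 3, applied with $\lambda=b_r'$ and with $\lambda=b_{r+1}$, gives two rules.

(A) If $u<\theta_ru_r-o(1)$ and $v>v_{r-1}+o(1)$, then I is used.

(B) If $v<v_r-o(1)$ and $u>\theta_ru_r+o(1)$, then II is used.

These rules confine the path $(u,v)$ to within $o(1)$ of the staircase with corners

$$(0,0),\ (\theta_1u_1,0),\ (\theta_1u_1,v_1),\ (\theta_2u_2,v_1),\ \ldots,\ (\theta_Ru_R,v_R).$$

Its length is at least $T$. Hence, apart from $o(L)$ trials, II is used at trial $xL\le TL$ exactly when $x$ lies in one of the intervals $[\theta_ru_r+v_{r-1},\,\theta_ru_r+v_r]$. Moving the points toward $b$ replaces each $\theta_r$ by $\theta$, with an arbitrarily small error in mean.

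It remains to average over $\theta$. Let $x$ be interior to a step on which $\psi=c$. For small $\eta$ and large $R$, only indices $r$ with $rT/R$ near $x$ are involved. The values of $\theta$ that place $x$ on the $r$-th vertical side form an interval of length $cT/(Ru_r)$. Those that place it on the next horizontal side form an adjacent interval of length $\theta'(1-c)T/(Ru_r)$, where $\theta'$ is the left endpoint of that interval.

As $R\to\infty$, the probability of a vertical side therefore tends to $E[c/(c+\theta(1-c))]$. This tends to $c$ as $\eta\to0$, and bounded convergence completes the proof. ∎

**Corollary.** *Let $\phi:[0,1]\to[0,1]$ be measurable and let $0<\epsilon<1$. In either model there is a $c>0$ such that, for all large $N$, some pair of independent priors satisfies*
$$\int_0^1|e_{\lceil cxL\rceil}-\phi(x)|\,dx<\epsilon.$$

**Proof:** Take $\sigma_0=\epsilon/3$, $\rho_0=1-\epsilon/3$ and $c=1/d(\sigma_0,\rho_0)$. Truncate $\phi$ to $[\sigma_0,\rho_0]$, rescale it to $[0,c]$, and continue it by $\rho_0$. Then (5) holds. ∎

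## §4. The Time of the Last Fall

By Lemma 4, a clearly inferior machine is used only $O(L)$ times. One might expect large falls to be confined to the first $O(L)$ trials. This is false.

**Theorem 2.** *Let $0<\epsilon<1$. In either model there are $a,c>0$ with the following property. For all large $N$, some pair of independent two-point priors has $e_r\ge1-\epsilon$ for every $r\le t=\lfloor cL^{3/2}\rfloor$, while the average of $e_r$ over the next $\lfloor aL\rfloor$ trials is at most $\epsilon$.*

**Proof:** Put $\rho_0=1-\epsilon/2$, $a=1/(4\log(4/\epsilon))$, $W=\lfloor aL\rfloor$ and $w=\lfloor\epsilon W/8\rfloor$. Define $b>\rho_0$ by $(t+w)d(\rho_0,b)=L/2$, so that $b-\rho_0$ is of order $L^{-1/4}$. Let $F$ have mass $N^{-1/2}$ at $b$ and the rest at $\rho_0$. Let $G$ have mass $N^{-1/2}$ at $b'=(\rho_0+b)/2$ and the rest at 0.

Condition on $(\rho,\sigma)=(\rho_0,0)$. After $i$ trials of I, the logarithm of the odds on $b$ is

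$$-L+(t+w-i)\,d(\rho_0,b)+M_i+o(1),$$

where $M_i$ is a centered random walk with $\operatorname{Var}M_{t+2w}\sim L$. Moreover

$$w\,d(\rho_0,b)\sim\frac{\epsilon a}{16c}\sqrt L.$$

If $c$ is small, Kolmogorov's inequality gives $\max_{i\le t+2w}|M_i|\le w\,d(\rho_0,b)/2$ with probability at least $1-\epsilon/4$. On this event $\{b\}$ is live for all $i\le t$ and dead for $i=t+2w$.

The point $b'$ stays live through $W$ failures of II, because its odds remain at least $N^{-1/2}(\epsilon/4)^W\ge N^{-3/4}$. By Lemma 3, on the same event the first $t$ trials all use I, and at most $2w\le\epsilon W/4$ of the next $W$ do. Both assertions follow. ∎

The exponent comes from balancing two lengths of time. The date at which $b$ is discredited is uncertain by about $t/\sqrt L$, while the experiment with II lasts about $L$ trials.

Since always $e_t\le E\max(\rho,\sigma)$, the next theorem excludes falls of fixed size at much later times.

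**Theorem 3.** *In either model, let $t/L^2\to\infty$, with $t\le N$ in the fixed model. Then $E\max(\rho,\sigma)-e_t\to0$, uniformly over independent priors.*

**Proof:** Fix $\delta>0$, and let $\nu(t)$ count the uses of II in the first $t$ trials. Finitely many of the rectangles in Lemma 4 cover the region $\rho\ge\sigma+\delta$. By that lemma and symmetry, it suffices to show for a suitable integer $J=O(L)$ that

$$P(\rho\ge\sigma+\delta,\ \text{II at trial }t,\ \nu(t)\le J)\to0.\tag{6}$$

Condition on $\rho\ge\delta$, on $\sigma$ and on tape II. Let $k=\lfloor t/2\rfloor$. Form a new tape I by inserting one success at a position chosen uniformly from $1,\ldots,k$. Primes will refer to the run on the new tape.

The two runs agree until the inserted entry is about to be read, say after $r_0$ trials. We claim that $\nu'(r+1)\le\nu(r)$ for $r\ge r_0$. There is equality at $r_0$. Whenever there is equality, the new run has seen the same data together with one extra success, and in the fixed model it has one trial fewer remaining. By Lemma 1, it chooses I if the old run does. This proves the claim.

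If $\nu(t-1)<J\le t/2$, the old run has read at least $k$ entries of tape I by trial $t-1$. Hence in every case

$$\min(\nu'(t),J)\le\min(\nu(t-1),J).$$

The law of the new tape has density $S_k/(k\rho)$ with respect to the old, where $S_k$ counts the successes among the first $k$ entries. Therefore

$$E\min(\nu(t),J)-E\min(\nu(t-1),J)\le J\,E\Big|\frac{S_k}{k\rho}-1\Big|\le\frac J{\sqrt{k\delta}}.$$

The left side is the conditional probability that trial $t$ uses II and $\nu(t)\le J$. This proves (6). ∎

## §5. The Case of a Geometric Number of Trials

In this model we can show that the example of Theorem 2 is as late as possible, up to a constant factor. We need three lemmas. The first says that a sufficiently good block of outcomes cannot appreciably lower the index.

**Lemma 5.** *Let $F((y,1])\le\xi<1$. If $F'$ is the posterior after $w$ trials containing at least $yw+1$ successes, then*

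$$K(F')\ge K(F)+\operatorname{Var}(F)/N-2N\xi.$$

**Proof:** For a distribution $H$ and a stopping rule $\tau$, let $\tilde H$ be the distribution proportional to $D_\tau\,dH$. Its density with respect to $H$ lies between $1/N$ and $N$. Reweighting $\tilde H$ by $x$ raises its mean by at least $\operatorname{Var}(\tilde H)\ge\operatorname{Var}(H)/N$. Thus

$$K(H^s)\ge K(H)+\operatorname{Var}(H)/N.\tag{7}$$

Now let $H$ be $F$ conditioned on $[0,y]$. The same density bound gives $K(H)\ge K(F)-N\xi$, and also $\operatorname{Var}(H)\ge\operatorname{Var}(F)-\xi$. If $H$ is the point mass at 0, these inequalities make the lemma trivial.

Otherwise, the likelihood of the block is $x$ times a function that is nondecreasing on $[0,y]$. So if $H'$ is $F'$ conditioned on $[0,y]$, then $F'\succeq H'\succeq H^s$. Apply Lemma 1 and (7). ∎

The second lemma will dispose of near ties between the two indices.

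**Lemma 6.** *Fix $\delta>0$ and let $k=\lceil\sqrt L\rceil$. Uniformly over $G$ and $m$ with $K(G)\le m\le1$,*

$$P(\sigma\le m-\delta,\ K(G_k)\ge m-2N^{-2})\to0.$$

**Proof:** Put $m'=m-\delta/2$. Outside an event of probability at most $3\exp(-k\delta^2/8)$, the inequality $\sigma\le m-\delta$ implies that the frequency is at most $m-3\delta/4$ and that $G_k([0,m'])\ge1/2$. Consider a sequence of $k$ outcomes with these two properties and with $K(G_k)\ge m-2N^{-2}$. Let $\ell(x)$ be its likelihood and $Z=\int\ell\,dG$ its probability.

Some stopping rule has $\int(x-m)D_\tau\,dG_k\ge-3/N$. Modify it to stop also at trial $k'=\lceil16L/\delta^2\rceil$ if the frequency in its own trials is then at most $m-\delta/4$. The resulting function $D$ satisfies $1\le D\le D_\tau$. In addition, $D\ge D_\tau-1/N$ on $[m,1]$ and $D\le k'+1$ on $[0,m']$.

Hence $\int(x-m)D\,dG_k\ge-4/N$, and the part of this integral over $[0,m']$ is at most $-\delta/4$. Since $\ell$ decreases on $[m',1]$,

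$$\frac\delta8\le\int_{(m',1]}(x-m)D\,dG_k\le\frac{\ell(m)}Z\int_{(m',1]}(x-m)D\,dG.$$

Because $K(G)\le m$, the last integral is at most $\int_{[0,m']}(m-x)D\,dG\le k'+1$. Thus $Z\le8(k'+1)\ell(m)/\delta$. Summing over the sequences considered, we find that their total probability is $O(L\exp(-k\delta^2))\to0$. ∎

The third is a standard kind of estimate for random walks.

**Lemma 7.** *Let $S_l$ count the successes in $l$ independent trials with probability of success $\rho=1-q$, where $\delta\le\rho<1$. If $0<h\le1$, then*

$$P\big(S_l<(\rho+h)l+3\text{ for all }l<w\big)\le\frac{32h}{\delta q}+\frac4{hw}.$$

**Proof:** Put $a=\delta q/(4h)$; we may suppose $a>8$. Let $\tau$ be the first exit of $Z_l=4+(\rho+h)l-S_l$ from $(1,a)$. Then $0\le Z_\tau\le2a$ and $EZ_\tau=4+hE\tau$. Each step before the exit raises the conditional mean of $Z_l^2$ by at least $\delta q$, so

$$\delta q\,E\tau\le EZ_\tau^2\le2a(4+hE\tau).$$

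This gives $E\tau\le4/h$ and $EZ_\tau\le8$. The event in question implies $\tau\ge w$ or $Z_\tau\ge a$. Apply Markov's inequality to each. ∎

**Theorem 4.** *In the geometric model, if $t/L^{3/2}\to\infty$, then $E\max(\rho,\sigma)-e_t\to0$, uniformly over independent priors.*

**Proof:** By Theorem 3 we may suppose $t\le L^3$. We must again prove (6). The constants $C$ below depend only on $\delta$. Put

$$q=1-\rho,\qquad z=\sqrt{26L/t},\qquad h=4z\sqrt q,\qquad w=\lceil t/L\rceil.$$

Let $\Gamma$ be the event that, for every $i$ between $t/2$ and $t$,

$$F_i((\rho+h,1])\le N^{-12}\qquad\text{and}\qquad|\mu(F_i)-\rho|\le N\sqrt{\operatorname{Var}(F_i)}.\tag{8}$$

We first check that $P(\Gamma)\to1$. A draw $\rho'$ from $F_i$ has the same joint law with the data as $\rho$. Comparing each with the observed frequency, the Chernoff bound gives

$$P\big(\sqrt{1-\rho'}<\sqrt q-2z\big)\le4N^{-13}.$$

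This event contains the event $\rho'>\rho+h$. So by Markov's inequality the first part of (8) fails with probability at most $4/N$. By Chebyshev's inequality the second fails with probability at most $N^{-2}$. There are at most $L^3$ values of $i$, so $P(\Gamma)\to1$.

Now condition on $\rho\ge\sigma+\delta$, on $\sigma$ and on tape II. We use the running minima of the index, as in [12], and put $m_j=\min_{l<j}K(G_l)$. By induction on $j$, the $j$-th use of II is preceded by exactly

$$T_j=\min\{i:K(F_i)<m_j\}$$

uses of I. We have therefore to estimate $\sum_{j\le J}P(T_j=t-j,\ \Gamma)$.

Let $i=t-j$. If $T_j=i$, then entry $i$ of tape I is a failure, by (7); in particular we may suppose $q>0$. Furthermore, the number of successes among the first $i$ entries is uniquely determined. For suppose both $s$ and $s'>s$ were possible. By Lemma 1, $s'$ successes in $i$ trials give at least as large an index as $s$ successes in $i-1$ trials. But the former index is below $m_j$ and the latter is not.

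The largest binomial probability in at least $t/2$ trials is at most $C/\sqrt{qt}$. Consequently

$$P(T_j=i)\le q\cdot\frac C{\sqrt{qt}}\le\frac C{\sqrt t}.\tag{9}$$

Call $j$ *exceptional* if $|m_j-\rho|\le N^{-2}$. Suppose that $j$ is not exceptional, that $T_j=i$, and that $\Gamma$ occurs. We claim that for each $l\le w$, the last $l$ of the first $i$ entries contain fewer than $(\rho+h)l+1$ successes. Otherwise Lemma 5, applied to $H=F_{i-l}$, gives

$$K(H)\ge m_j\ge K(F_i)\ge K(H)+\operatorname{Var}(H)/N-2N^{-11}.$$

Then $\operatorname{Var}(H)\le2N^{-10}$ and $|m_j-K(H)|\le2N^{-11}$. By (2) and (8), both $K(H)$ and $\rho$ are within $2N^{-4}$ of $\mu(H)$. This makes $j$ exceptional, a contradiction.

Thus three things must happen. Entry $i$ is a failure. The preceding $w-1$ entries, read backward, satisfy the event of Lemma 7. The first $i-w$ entries have a sum prescribed by the later ones. The three groups of entries are independent, and the bound in Lemma 7 is at most $C\sqrt{L/(qt)}$. Hence

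$$P(T_j=i,\ \Gamma)\le q\cdot C\sqrt{\frac L{qt}}\cdot\frac C{\sqrt{qt}}=\frac{C^2\sqrt L}t.$$

The nonexceptional $j\le J$ together contribute $O(L^{3/2}/t)$.

Finally, let $j_0$ be the first $l$ with $K(G_l)\le m=\min(1,\rho+N^{-2})$. If there is none, no $j$ is exceptional. For given $\rho$, $j_0$ is a stopping time of tape II, and by independence Lemma 6 applies to $G_{j_0}$. Outside an event of vanishing probability, $\sigma\le\rho-\delta$ therefore implies that at most $\lceil\sqrt L\rceil$ values of $j$ are exceptional. By (9) they contribute $O(\sqrt{L/t})$. This proves (6). ∎

Theorems 2 and 4 together give the exact threshold in the geometric model. The supremum, over independent priors, of the falls $e_r-e_{r'}$ with $t\le r<r'$ tends to 1 if $t/L^{3/2}\to0$, and tends to 0 if $t/L^{3/2}\to\infty$.

We expect the same threshold in the fixed model but have not proved it. The argument above uses an index that is independent of the other machine and of the number of trials remaining.

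## §6. The Case of Dependent Machines

Theorem 3 fails badly without independence.

**Theorem 5.** *In the fixed model, let $t\to\infty$ and $t/N\to0$. There are three-point joint priors and integers $k\sim t$ such that $\min_{r\le k}e_r\to1$ and $e_{k+1}\to0$.*

**Proof:** Put $x=(t/N)^{1/4}$ and $\epsilon=x^2/t$. Give the points

$$(1-\epsilon,\,0),\qquad(1-\epsilon,\,1),\qquad(1-1/t,\,0)$$

the unnormalized weights $1$, $2x^2$ and $2\mathrm e\,x^4/(1-1/t)$.

One trial of II reveals which machine is better. An optimal strategy is therefore described by the number $\tau$ of trials made before II is tried, with $\tau=\infty$ if it never is. Let $P$ and $Q$ be the laws of tape I for $\rho=1-\epsilon$ and $\rho=1-1/t$. The weighted gain over always using I is $1+\epsilon-2x^4C(\tau)$, where

$$C(\tau)=E_P[\tau/t;\ \tau<\infty]+\frac{1+\epsilon}{2x^4}P(\tau=\infty)+\mathrm e\,Q(\tau<\infty).$$

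Consider the following rule. If the first $t$ trials succeed, try II at once. Otherwise make $\lceil t/x\rceil$ further trials of I, and try II if at most two of these fail. Under $P$, the second stage is reached with probability at most $x^2$, and then ends in rejection with probability $O(x^3)$. Under $Q$, it ends in rejection with probability tending to 1. For this rule, therefore, $C(\tau)\le2+o(1)$.

Let $k$ be the value of the optimal $\tau$ on the tape consisting entirely of successes. Under $P$ the first $3t$ entries are all successes with probability tending to 1. So $k\ge3t$ would give $C(\tau)\ge3-o(1)$. For $k<3t$ we have

$$C(\tau)\ge k/t+\exp(1-k/t)-o(1).$$

The function $y+\exp(1-y)$ has its unique minimum 2 at $y=1$. Hence $k/t\to1$.

With probability tending to 1, the true point is $(1-\epsilon,0)$, the first $k$ trials are successes on I, and the next is a failure on II. ∎

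## BIBLIOGRAPHY

1. S. Karlin and S. M. Johnson, *RAND Paper* P-328 (revised), 1954, A Bayes model in sequential design.
2. R. N. Bradt, S. M. Johnson and S. Karlin, *Annals of Mathematical Statistics*, Vol. 27, 1956, pp. 1060–1074, On sequential designs for maximizing the sum of n observations.
3. Y. Mansour, A. Slivkins and Z. S. Wu, *Innovations in Theoretical Computer Science*, 2018, Competing bandits: learning under competition.
4. M. Sellke and A. Slivkins, *Operations Research*, Vol. 71, 2023, The price of incentivizing exploration: a characterization via Thompson sampling and sample complexity.
5. T. L. Lai, *Annals of Statistics*, Vol. 15, 1987, pp. 1091–1114, Adaptive treatment allocation and the multi-armed bandit problem.
6. T. Lattimore, arXiv:1511.06014, 2015, Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits.
7. E. Kaufmann, arXiv:1601.01190, 2016, On Bayesian index policies for sequential resource allocation.
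8. D. A. Berry, *Annals of Mathematical Statistics*, Vol. 43, 1972, pp. 871–897, A Bernoulli two-armed bandit.
9. J. C. Gittins, *Journal of the Royal Statistical Society B*, Vol. 41, 1979, pp. 148–177, Bandit processes and dynamic allocation indices.
10. Y. Yu, arXiv:1103.3089, 2011, Structural properties of Bayesian bandits with exponential family distributions.
11. T. L. Lai and H. Robbins, *Advances in Applied Mathematics*, Vol. 6, 1985, pp. 4–22, Asymptotically efficient adaptive allocation rules.
12. R. Weber, *Annals of Applied Probability*, Vol. 2, 1992, pp. 1024–1033, On the Gittins index for multiarmed bandits.
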